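# Control sets of linear systems on semisimple Lie groups with finite center: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear control system with bounded controls on a connected semisimple Lie group with finite center, and assume that the set reachable from the identity is open. Ayala, Da Silva, Jouan and Zsigmond proved that every control set with nonempty interior then lies in a right translate of the control set around the identity, by an element centralizing the hyperbolic part of the drift. We give a short proof that relies only on classical Lie theory and the accessibility theorem. It also shows that the control sets with nonempty interior are exactly these translates, whatever the nilpotent part of the drift.

## 1 Introduction

A linear control system on a Lie group has a drift that generates a flow of automorphisms, and right-invariant control vector fields [2]. Jouan's equivalence theorem [9] makes these systems models for a much wider class. With bounded inputs they are often not controllable, and one is led to describe their control sets.

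Assume that the set $\mathcal A$ reachable from the identity is open. The identity then lies in the interior of a control set $\mathcal C_1$. On a solvable group there is no other control set with nonempty interior [7]. On a connected semisimple group with finite center there may be several. Ayala, Da Silva, Jouan and Zsigmond proved that each of them is contained in $R_l(\mathcal C_1)$ for some $l$ in the centralizer $Z_H$ of the hyperbolic part $H$ of the drift ([1], Theorem 3.4). They obtained equality when the drift has no nilpotent part. They also remarked that equality holds when the component of $l$ contains a fixed or periodic point of the drift ([1], Theorem 3.5 and Remark 3.6).

The proof in [1] works with the system induced on $G/(Z_H)_0$ and transfers control sets between this space and $G$. Its main input is a theorem of Da Silva and Ayala ([6], Theorem 3.9), which gives $(Z_H)_0\subset\mathcal A$. That theorem rests in turn on the solvable theory of [4], a quotient by the radical, and a lemma of San Martin on semigroups ([13], Lemma 4.1). Da Silva [5] has recently extended it to any base point with open reachable set. His proof also begins with an induction over the lower central series and the Jordan blocks, and ends with San Martin's lemma.

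Under the same hypotheses as in [1], we give a proof that quotes none of these results and uses no quotient system and no induction. It has two steps.

1. The system is controllable on every connected component of $Z_H$. In time $t$ the controls produce any product of about $t$ small elements of $(Z_H)_0$, while about $\log t$ such elements suffice to cancel the drift.
2. Any control set with nonempty interior can be reached from $Z_H$ and steered back to it. This takes one point of the open Bruhat cell and two limits.

Since the first step treats all components alike, we get equality for every $l\in Z_H$. As far as we know, this is new for components without fixed or periodic points of the drift. The origins of the ideas that we borrow are given in Remark 3.4.

Section 2 fixes the setting and proves three elementary lemmas. Section 3 carries out the two steps. Section 4 gives an example in $\mathrm{Sl}(3)$ where the equality does not follow from the criteria of [1].

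**Notations:** We write $e$ for the identity of $G$, $R_g$ for the right translation by $g$, and $\mathrm e^Y$ for the exponential of $Y\in\mathfrak g$. Closure and interior are denoted by $\operatorname{cl}$ and $\operatorname{int}$. For $V\subset G$, the set $V^r$ consists of the products of $r$ elements of $V$.

## 2 Preliminaries

### 2.1 Control systems

Consider a smooth control system $\dot x=f(x,u)$ on a manifold. The set $\mathcal U$ of controls consists of the measurable functions with values in a bounded set $\Omega\subset\mathbb R^m$ with $0\in\operatorname{int}\Omega$. We assume that the solutions $\phi(t,x,u)=\phi_{t,u}(x)$ exist for all times, and put
$$\mathcal A_t(x)=\{\phi(t,x,u);\ u\in\mathcal U\},\qquad \mathcal A^*_t(x)=\{y;\ x\in\mathcal A_t(y)\}.$$
Their unions over $t>0$ are denoted by $\mathcal A(x)$ and $\mathcal A^*(x)$. By concatenation of controls, the relation $y\in\mathcal A(x)$ is transitive.

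A *control set* is a set $D$ that is maximal with the following two properties:

- (C1) for each $x\in D$ there is $u\in\mathcal U$ with $\phi(\mathbb R_+,x,u)\subset D$;
- (C2) $D\subset\operatorname{cl}\mathcal A(x)$ for each $x\in D$.

The following facts are standard (compare [3], Chapter 3).

**2.1 Lemma:** *Let $D$ satisfy (C2), and let $x$ be any point.*

- *(i) If $D$ meets $\operatorname{cl}\mathcal A(x)$, then $D\subset\operatorname{cl}\mathcal A(x)$.*
- *(ii) If $\mathcal A^*(x)$ is open and meets $D$, then $D\subset\mathcal A^*(x)$.*
- *(iii) If $\mathcal A^*(x)$ is open and contains $x$, then $\operatorname{cl}\mathcal A(x)\cap\mathcal A^*(x)$ is the unique control set containing $x$.*

**Proof:** (i) For $t>0$, the continuous maps $\phi_{t,u}$ send $\mathcal A(x)$, and hence its closure, into itself. So $D\subset\operatorname{cl}\mathcal A(y)\subset\operatorname{cl}\mathcal A(x)$ for any $y\in D\cap\operatorname{cl}\mathcal A(x)$.

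(ii) For $y\in D$, the open set $\mathcal A^*(x)$ meets $\operatorname{cl}\mathcal A(y)$, hence $\mathcal A(y)$. Thus $y\in\mathcal A^*(x)$.

(iii) Each point of the intersection can be steered to $x$, which gives (C2). Steering it to $x$ and then repeating a loop through $x$ gives (C1). Maximality and uniqueness follow from (i) and (ii). $\Box$

### 2.2 Semisimple theory

From now on $G$ is a connected semisimple Lie group with finite center and Lie algebra $\mathfrak g$. We recall some classical facts, for which we refer to [8], Chapter IX, and [11], Chapter VII.

An element $Y\in\mathfrak g$ is *elliptic* if $\operatorname{ad}(Y)$ is semisimple with imaginary eigenvalues. It is *hyperbolic* if $\operatorname{ad}(Y)$ is diagonalizable over $\mathbb R$, and *nilpotent* if $\operatorname{ad}(Y)$ is nilpotent. Each $X\in\mathfrak g$ has a unique *Jordan decomposition*
$$X=E+H+N$$
into commuting elliptic, hyperbolic and nilpotent elements.

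The group $Z_H=\{g\in G;\ \operatorname{Ad}(g)H=H\}$ has finitely many connected components. We write $Z_0$ for its identity component, which is a normal subgroup. Let $\mathfrak n_H^+$ and $\mathfrak n_H^-$ be the sums of the eigenspaces of $\operatorname{ad}(H)$ for the positive and the negative eigenvalues. Then $N_H^\pm=\exp\mathfrak n_H^\pm$ are subgroups, and by the Bruhat decomposition
$$N_H^+Z_HN_H^-\ \text{ and its inverse }\ N_H^-Z_HN_H^+\ \text{ are open and dense in }G.\tag{2.1}$$

The centralizer $\mathfrak l$ of the semisimple element $E+H$ is the common centralizer of $E$ and $H$. It is reductive, and the Killing form of $\mathfrak g$ is nondegenerate on it. Being nilpotent, $N$ is orthogonal to the center of $\mathfrak l$, so it lies in the semisimple algebra $[\mathfrak l,\mathfrak l]$. The Jacobson–Morozov theorem states that a nonzero nilpotent element of a real semisimple Lie algebra belongs to an $\mathfrak{sl}(2)$-triple. Hence there are $J,F\in\mathfrak l$ with
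$$[J,N]=2N,\qquad [J,F]=-2F,\qquad [N,F]=J.\tag{2.2}$$
If $N=0$ we take $J=F=0$.

**2.2 Lemma:** *With these notations:*

- *(i) the set $\{\mathrm e^{tE};\ t\in\mathbb R\}$ is relatively compact in $Z_0$, and $\operatorname{Ad}(a)N=2N$ for some $a\in Z_0$;*
- *(ii) for each $t\in\mathbb R$, the element $\mathrm e^{t(E+N)}$ is a limit of elements of finite order of $Z_0$.*

**Proof:** If $Y$ is elliptic and commutes with $H$, then the closure of $\mathrm e^{\mathbb RY}$ is a torus in $Z_0$. Indeed, $\operatorname{Ad}(\mathrm e^{\mathbb RY})$ is relatively compact in $\operatorname{Aut}(\mathfrak g)_0$, and $G$ is a finite cover of this group. Taking $Y=E$ and $a=\exp(\frac{\ln 2}{2}J)$ gives (i).

For $\varepsilon>0$ the element $N-\varepsilon F$ is elliptic. This is clear if $N=0$. Otherwise it is conjugate to $i\sqrt\varepsilon\,J$ in the copy of $\mathfrak{sl}(2,\mathbb C)$ spanned by (2.2), and $\operatorname{ad}(J)$ is diagonalizable with integer eigenvalues. Since $N-\varepsilon F$ commutes with $E$ and $H$, the element $\mathrm e^{t(E+N-\varepsilon F)}$ lies in a torus of $Z_0$. Elements of finite order are dense in a torus, so (ii) follows by letting $\varepsilon\to0$. $\Box$

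### 2.3 Linear vector fields on semisimple Lie groups

A vector field $\mathcal X$ on $G$ is *linear* if its flow $(\varphi_t)$ consists of automorphisms. All derivations of $\mathfrak g$ are inner, so there is a unique $X\in\mathfrak g$ with $\varphi_t(g)=\mathrm e^{tX}g\,\mathrm e^{-tX}$. The terms of the Jordan decomposition $X=E+H+N$ are called the elliptic, hyperbolic and nilpotent parts of $\mathcal X$.

Put $W=E+N$. Then $\mathrm e^{tW}\in Z_0$ and
$$\varphi_t(z)=\mathrm e^{tW}z\,\mathrm e^{-tW}\qquad\text{for } z\in Z_H.\tag{2.3}$$
In particular $\varphi_t$ maps each component of $Z_H$ onto itself. The eigenvalues of $\operatorname{ad}(X)$ have positive real parts on $\mathfrak n_H^+$ and negative real parts on $\mathfrak n_H^-$. Therefore, for $n^\pm\in N_H^\pm$,
$$\varphi_{-t}(n^+)\to e\quad\text{and}\quad\varphi_t(n^-)\to e\qquad\text{as } t\to+\infty.\tag{2.4}$$

### 2.4 Linear control systems on semisimple Lie groups

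A *linear control system* on $G$ is a system
$$\dot g=\mathcal X(g)+\sum_{j=1}^m u_jY^j(g),\qquad u\in\mathcal U,\tag{$\Sigma_G$}$$
where $\mathcal X$ is linear and the $Y^j$ are right-invariant. Its solutions exist for all times. Differentiating both sides shows that (see also [10])
$$\phi(t,gh,u)=\phi(t,g,u)\,\varphi_t(h).\tag{2.5}$$
We write $\mathcal A_t,\mathcal A_t^*,\mathcal A,\mathcal A^*$ for the sets of Section 2.1 at the point $e$. The control $u=0$ fixes $e$, so $\mathcal A_t$ contains $e$ and increases with $t$. From (2.5) we get
$$\mathcal A_t(g)=\mathcal A_t\varphi_t(g),\qquad \mathcal A_t^*(g)=\mathcal A^*_t\varphi_{-t}(g),\qquad \mathcal A^*_t=\varphi_{-t}(\mathcal A_t^{-1}),\qquad \mathcal A_{t+s}=\mathcal A_t\varphi_t(\mathcal A_s).\tag{2.6}$$

The next lemma is well known. It uses the accessibility theorem [14]: if the reachable set of an analytic system from a point has nonempty interior, then so does the set reachable up to time $t$, for every $t>0$.

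**2.3 Lemma:** *If $\mathcal A$ is open, then $e\in\operatorname{int}\mathcal A_\tau$ for some $\tau>0$, and $\mathcal A^*$ is open. Moreover, $N_H^+\subset\mathcal A$ and $N_H^-\subset\mathcal A^*$.*

**Proof:** Since $\Omega$ is bounded, $\mathcal A_t^*\subset\mathcal A$ for some small $t>0$. The system is analytic, so there is $y\in\operatorname{int}\mathcal A_t$. The point $\varphi_{-t}(y^{-1})\in\mathcal A_t^*$ lies in some $\mathcal A_s$, whence
$$e=yy^{-1}\in(\operatorname{int}\mathcal A_t)\,\varphi_t(\mathcal A_s)\subset\operatorname{int}\mathcal A_{t+s}.$$
By (2.6) we also have $e\in\operatorname{int}\mathcal A^*$. Hence $\mathcal A^*$ is the union of the open sets $\phi_{t,u}^{-1}(\operatorname{int}\mathcal A^*)$ over $t>0$ and $u\in\mathcal U$. The last assertion follows from (2.4), using the control $u=0$. $\Box$

## 3 Control sets of linear systems on semisimple Lie groups

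Throughout this section $G$ is a connected semisimple Lie group with finite center, and $\Sigma_G$ is a linear control system with $\mathcal A$ open. By Lemmas 2.1 and 2.3, the control set containing the identity is
$$\mathcal C_1=\operatorname{cl}\mathcal A\cap\mathcal A^*,$$
and $e$ lies in its interior. We begin with controllability on the components of $Z_H$.

**3.1 Proposition:** *If $x$ and $y$ lie in the same connected component of $Z_H$, then $y\in\mathcal A(x)$.*

**Proof:** Put $B_t=Z_0\cap\mathcal A_t\,\mathrm e^{tW}$. By (2.3) and (2.6), $y\in\mathcal A_t(x)$ as soon as $y\,\mathrm e^{tW}x^{-1}\in B_t$. Moreover,
$$B_tB_s\subset B_{t+s},$$
because $p\,\mathrm e^{tW}q\,\mathrm e^{sW}=p\,\varphi_t(q)\,\mathrm e^{(t+s)W}$ for $p\in\mathcal A_t\cap Z_0$ and $q\in\mathcal A_s\cap Z_0$.

By Lemma 2.3, some $B_\tau$ is a neighborhood of $\mathrm e^{\tau W}$ in $Z_0$. By Lemma 2.2 (ii), it is also a neighborhood of an element $b$ of finite order $n$. Put $T=n\tau$. Then $V=B_T$ contains $B_\tau b^{n-1}$, so it is a neighborhood of $e$ in $Z_0$. As $Z_0$ is connected, each of its compact subsets lies in some power $V^r$.

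Now let $t=2^jT$, and take $a$ as in Lemma 2.2 (i). Then $\mathrm e^{tN}=a^j\mathrm e^{TN}a^{-j}$, so
$$y\,\mathrm e^{tW}x^{-1}=\big(y\,\mathrm e^{tE}x^{-1}\big)\,\big(xax^{-1}\big)^j\,\big(x\,\mathrm e^{TN}x^{-1}\big)\,\big(xa^{-1}x^{-1}\big)^j.$$
These $2j+2$ factors lie in a compact subset of $Z_0$ that does not depend on $j$, and hence in a fixed power $V^r$. For $j$ so large that $r(2j+2)\le2^j$, we obtain
$$y\,\mathrm e^{tW}x^{-1}\in V^{r(2j+2)}\subset V^{2^j}\subset B_t.\qquad\Box$$

The reachable sets of all points of $Z_H$ can now be read off.

**3.2 Proposition:** *For every $l\in Z_H$,*
$$\mathcal A(l)=\mathcal A\,l\qquad\text{and}\qquad\mathcal A^*(l)=\mathcal A^*l.$$
*The set $\Lambda=Z_H\cap\mathcal A$ is a subgroup of $Z_H$ containing $Z_0$. Consequently, for $l,l'\in Z_H$,*
$$l'\in\mathcal A(l)\iff l'l^{-1}\in\Lambda\iff l\in\mathcal A(l').\tag{3.1}$$

**Proof:** By Proposition 3.1, all points of the component $Z_0l$ have the same reachable set. So (2.6) gives
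$$\mathcal A(l)=\bigcup_{t>0}\mathcal A_t\,\varphi_t(Z_0l)=\mathcal A\,Z_0\,l.$$
The case $l=e$ reads $\mathcal AZ_0=\mathcal A$, and therefore $\mathcal A(l)=\mathcal Al$. The same computation, with $\mathcal A_t^*$ and $\varphi_{-t}$, gives $\mathcal A^*(l)=\mathcal A^*l$.

If $c\in\Lambda$, then $\mathcal Ac=\mathcal A(c)\subset\mathcal A$. Thus $\Lambda$ is a semigroup containing $Z_0$. It is then the preimage of a subsemigroup of the finite group $Z_H/Z_0$, so it is a group. $\Box$

We come to the main theorem, which contains Theorems 3.4 and 3.5 of [1].

**3.3 Theorem:** *Let $G$ be a connected semisimple Lie group with finite center. Let $\Sigma_G$ be a linear control system with $\mathcal A$ open, and let $H$ be the hyperbolic part of its drift. Then the control sets of $\Sigma_G$ with nonempty interior are exactly the sets*
$$R_l(\mathcal C_1),\qquad l\in Z_H.$$
*Their number is the index of $\Lambda=Z_H\cap\mathcal A$ in $Z_H$, which is finite.*

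**Proof:** By Proposition 3.2 and Lemma 2.1 (iii), the set $R_l(\mathcal C_1)=\operatorname{cl}\mathcal A(l)\cap\mathcal A^*(l)$ is the control set containing $l$, and it has nonempty interior. By (3.1), it contains $l'\in Z_H$ if and only if $l'l^{-1}\in\Lambda$. So the translates are indexed by the cosets of $\Lambda$.

Conversely, let $\mathcal C$ be a control set with nonempty interior. Choose $g\in\operatorname{int}\mathcal C$ in both sets of (2.1). By Lemma 2.3 and Proposition 3.2, there are $n^\pm\in N_H^\pm$ and $l,l'\in Z_H$ with
$$gn^-\in N_H^+\,l\subset\mathcal A(l),\qquad gn^+\in N_H^-\,l'\subset\mathcal A^*(l').$$
By (C1) a trajectory from $g$ can stay in $\mathcal C$ for as long as we wish, and by (C2) it can then return arbitrarily close to $g$. So there are $t_k\to+\infty$ and $u_k\in\mathcal U$ with $g_k:=\phi(t_k,g,u_k)\to g$. Now (2.5) and (2.4) give
$$\phi(t_k,\,gn^-,\,u_k)=g_k\,\varphi_{t_k}(n^-)\longrightarrow g,$$
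$$\phi(t_k,\,g\varphi_{-t_k}(n^+),\,u_k)=g_k\,n^+\longrightarrow gn^+.$$
The first limit shows that $g\in\operatorname{cl}\mathcal A(l)$. Since $\mathcal A^*(l')$ is open, the second shows that $g\varphi_{-t_k}(n^+)\in\mathcal A^*(l')$ for large $k$. These points converge to $g$, so they eventually lie in $\mathcal C$. By Lemma 2.1 (i) and (ii),
$$\mathcal C\subset\operatorname{cl}\mathcal A(l)\cap\mathcal A^*(l').$$
In particular the open set $\mathcal A^*(l')$ meets $\mathcal A(l)$, so $l'\in\mathcal A(l)$. By (3.1) we get $l\in\mathcal A(l')$, and hence $\mathcal A^*(l')\subset\mathcal A^*(l)$. Therefore $\mathcal C\subset R_l(\mathcal C_1)$, and equality holds by the maximality of $\mathcal C$. $\Box$

**3.4 Remark:** Several ideas above come from earlier work.

- The comparison of two trajectories that differ by an element of $N_H^\pm$ appears in [7], Theorem 3.10. Its combination with the open Bruhat cell and the finiteness of $Z_H/Z_0$ is due to [1] (Lemma 3.3 and Proposition 2.5).
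- The union of the sets $B_t$ is a variant of the semigroup used in [6] and [5]. The latter paper also uses elements of finite order, to remove the elliptic part.
- Approximating a nilpotent element by elliptic ones is the idea behind Lemma 4.1 of [13].
- The identity $\mathrm e^{2^jN}=a^j\mathrm e^Na^{-j}$ is the classical reason why unipotent elements are exponentially distorted (see [12]).

What we add is to keep the time index of $B_t$ and compare it with this distortion. This replaces the solvable theory, and it reaches every component of $Z_H$ in both time directions at once. The resulting formulas of Proposition 3.2 make the quotient system unnecessary.

## 4 Example

Let $G=\mathrm{Sl}(3,\mathbb R)$ and consider the linear system
$$\dot g=Xg-gX+Ug,\qquad X=\begin{pmatrix}-1&1&0\\0&-1&0\\0&0&2\end{pmatrix},$$
where the control $U$ ranges over the traceless matrices of operator norm at most $1$. For small $Y\in\mathfrak g$, the curve $\mathrm e^{tY}$, $t\in[0,1]$, is a trajectory. So $e\in\operatorname{int}\mathcal A$, and $\mathcal A$ is open because it is the union of the sets $\phi_{t,u}(\operatorname{int}\mathcal A)$, $t>0$.

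Here $H=\operatorname{diag}(-1,-1,2)$ and $N\ne0$. The group $Z_H$ consists of the block matrices $\operatorname{diag}(P,1/\det P)$ with $P\in\mathrm{Gl}(2,\mathbb R)$. Its two components are distinguished by the sign of the entry $g_{33}$.

Let $g(t)$ be a trajectory from $e$, and let $v(t)$ be the third column of $\mathrm e^{2t}g(t)$. Then $\dot v=(X+U)v$, and $q=v_3^2-v_1^2-v_2^2$ satisfies
$$\tfrac12\dot q\ \ge\ 2v_3^2+v_1^2+v_2^2-v_1v_2-|v|^2\ =\ v_3^2-v_1v_2\ \ge\ q.$$
As $q(0)=1$, the function $q$ stays positive, and so does $v_3$. Thus $g_{33}>0$ on $\mathcal A$, and $\Lambda=Z_0$. By Theorem 3.3 there are exactly two control sets with nonempty interior, namely
$$\mathcal C_1\qquad\text{and}\qquad R_l(\mathcal C_1),\quad l=\operatorname{diag}(1,-1,-1).$$

**4.1 Remark:** If $\operatorname{diag}(P,1/\det P)$ is fixed by $\varphi_t$ for some $t\neq0$, then $P$ commutes with $\left(\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right)$, which forces $\det P>0$. So the component of $l$ has no fixed or periodic point of the drift. Neither Theorem 3.5 nor Remark 3.6 of [1] applies to the second control set.

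## References

Numbered statements of [1], [6] and [7] refer to the arXiv versions.

[1] V. Ayala, A. Da Silva, Ph. Jouan and G. Zsigmond, *Control sets of linear systems on semi-simple Lie groups*, arXiv:1812.05004.

[2] V. Ayala and J. Tirao, *Linear control systems on Lie groups and controllability*, Proc. Sympos. Pure Math. 64, Amer. Math. Soc., 1999.

[3] F. Colonius and W. Kliemann, *The Dynamics of Control*, Birkhäuser, 2000.

[4] A. Da Silva, *Controllability of linear systems on solvable Lie groups*, arXiv:1411.5979.

[5] A. Da Silva, *Open reachable sets and control sets for linear control systems on Lie groups*, arXiv:2612.26591.

[6] A. Da Silva and V. Ayala, *Controllability of linear systems on Lie groups with finite semisimple center*, arXiv:1601.00458.

[7] A. Da Silva, V. Ayala and G. Zsigmond, *Control sets of linear systems on Lie groups*, arXiv:1412.3179.

[8] S. Helgason, *Differential Geometry, Lie Groups, and Symmetric Spaces*, Academic Press, 1978.

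[9] Ph. Jouan, *Equivalence of control systems with linear systems on Lie groups and homogeneous spaces*, ESAIM Control Optim. Calc. Var. 16 (2010), 956–973.

[10] Ph. Jouan, *Controllability of linear systems on Lie groups*, J. Dyn. Control Syst. 17 (2011), 591–616.

[11] A. W. Knapp, *Lie Groups Beyond an Introduction*, 2nd ed., Birkhäuser, 2002.

[12] A. Lubotzky, S. Mozes and M. S. Raghunathan, *The word and Riemannian metrics on lattices of semisimple groups*, Publ. Math. IHÉS 91 (2000), 5–53.

[13] L. A. B. San Martin, *Invariant control sets on flag manifolds*, Math. Control Signals Systems 6 (1993), 41–61.

[14] H. J. Sussmann and V. Jurdjevic, *Controllability of nonlinear systems*, J. Differential Equations 12 (1972), 95–116.
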